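# TWO MINIMAX THEOREMS FOR THE LIMITING LOSS IN THE TWO ARMED BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Two experiments, Ex I and Ex II, yield independent outcomes 0 or 1, with unknown success probabilities $p$ and $q$. At each of $n$ steps a strategy selects one of the two, in the light of what has been observed. Its loss $L_n$ is $n\max(p,q)$ minus the expected total outcome. Equivalently, $L_n$ is $|p-q|$ times the expected number of steps spent on the worse experiment. We want $\max_{p,q}L_n$ to be small when $n$ is large.

Vogel [12] studied *paired designs*. Here both experiments are performed equally often until their totals differ by a threshold $\alpha$, and the leader gets all remaining steps. His main theorem gives a saddle-point, with $\alpha\sim0.292\sqrt n$, for an upper approximation to the loss. He noted that this approximation does not become exact at the saddle-point. He therefore derived the true limit of $L_n/\sqrt n$ and conjectured that it too has a saddle-point. We have found no proof of this in the literature. Colton [5] treats a related model, and Bather and Simons [3] study paired sampling with arbitrary stopping rules numerically, with a loss of about $0.37\sqrt n$.

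For the minimax loss over all strategies, divided by $\sqrt n$, the asymptotic bounds on record are 0.306 from below (Bather [2]) and 0.376 from above (Vogel [12], [13]); see [7] and [9]. For normal outcomes Kolnogorov has described the limiting minimax loss by a Bellman equation and evaluated it numerically; see [8] and [9]. His figure corresponds to about 0.3185 in our problem. As far as we know, it carries no proven error bound.

This paper improves Vogel's theorem in two ways. First, we prove his conjecture. The true limiting loss of the paired designs has exactly one saddle-point, and its value lies between 0.366 and 0.377.

Secondly, we prove the same theorem, with a smaller value, for another one-parameter class. An *index design* always performs the experiment for which
$$\frac{\alpha+\text{number of successes}}{\text{number of trials}}$$
is larger. We find an explicit formula for the limiting loss and show that it has exactly one saddle-point, with a value between 0.319 and 0.323. In particular, the choice $\alpha=\sqrt n/5$ gives
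$$\max_{p,q}L_n<0.323\sqrt n\qquad\text{for all sufficiently large }n.$$
To our knowledge this is the smallest constant that has been proved. It removes three quarters of the gap between 0.306 and 0.376.

Our results are asymptotic, and each saddle-point refers to its own class of strategies. We neither prove nor lower Kolnogorov's figure. If it is accurate, the rule above comes within 1.5 per cent of the best possible.

The index itself is not new. It is a regularized greedy rule of the kind studied by Zhou, Li and Wang [15], and a bonus inversely proportional to the number of trials is used by Simchi-Levi, Zheng and Zhu [11]. The comparison of running minima in Section 3 is familiar from the theory of the Gittins index; see Weber [14].

Section 2 collects the tools. The two limiting loss-functions are derived in Section 3. Section 4 treats the paired designs and Section 5 the index designs. Section 6 extends the bound to bounded and to normal outcomes.

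**2. Some remarks about Wiener processes and saddle-points.** Throughout, $B_s$ is a standard Wiener process, $Z$ is standard normal with density $\varphi$, and $y^+=\max(y,0)$. The following facts are classical; see [4].

Let $\tau$ be the exit time of $B_s+xs$ from $(-1,1)$, and let $E_x$ denote expectation when the drift is $x$. Then
$$E_xg(\tau)=\cosh x\;E_0\big[g(\tau)e^{-x^2\tau/2}\big],\qquad E_x\tau=\frac{\tanh x}{x},\qquad E_xe^{-\lambda\tau}=\frac{\cosh x}{\cosh\sqrt{x^2+2\lambda}}.\tag{2.1}$$
For $x=0$ the density of $\tau$ is
$$\frac\pi2\sum_{j\ge0}(-1)^j(2j+1)e^{-(2j+1)^2\pi^2s/8},\quad\text{which is at most }\ \frac\pi2e^{-\pi^2s/8}\ \text{ for }s\ge1.\tag{2.2}$$

Let $a,v>0$. The variable $-\inf_s(\sqrt vB_s+as)$ is exponential with mean $v/(2a)$. The first time at which $a+\sqrt vB_s=\ell s$ has, at $\lambda>0$, the Laplace transform
$$e^{-aw},\qquad\text{where }w>0\text{ solves }\ \ell=\lambda/w-vw/2.\tag{2.3}$$
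We also use $E\exp(-y^2/(2Z^2))=e^{-y}$ for $y\ge0$.

Prékopa's theorem [10] states that if $F(x,y)\ge0$ is log-concave on $\mathbb R^k\times\mathbb R^l$, then $\int F(x,y)\,dy$ is log-concave in $x$.

Both saddle-points will come from the following lemma, whose proof is the usual envelope argument.

LEMMA 1: *Let $R(a,m)$ and $\partial R/\partial a$ be continuous for $a,m>0$. Put $V(a)=\sup_mR(a,m)$, and let $c>0$. Assume:*

*(A) $V(a)\ge a$, and $V(a)\to\infty$ as $a\to0$.*

*(B) For each $m$, any zero of $\partial R/\partial a$ is the unique minimum point of $R(\cdot,m)$.*

*(C) For each $a\le c$, the function $R(a,\cdot)$ increases strictly up to a point $m(a)\in(0,\infty)$ and decreases strictly afterwards.*

*(D) $V(a)<c$ for some $a$.*

*Then there is exactly one pair $(a_0,m_0)$ with $R(a_0,m)\le R(a_0,m_0)\le R(a,m_0)$ for all $a,m$. Moreover $a_0<c$ and $R(a_0,m_0)=\min V$.*

PROOF: $V$ is lower semicontinuous, so by (A) it has a minimum at some $a_0$. By (A) and (D), $a_0\le V(a_0)<c$. Put $m_0=m(a_0)$.

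For small $\varepsilon>0$ the inequalities $R(a,m_0)>R(a,m_0\pm\varepsilon)$ hold at $a=a_0$, and hence near $a_0$. By (C) it follows that $m(a)\to m_0$ as $a\to a_0$. Now
$$R(a,m(a))-R(a_0,m(a))\ge V(a)-V(a_0)\ge0 .$$
Divide by $a-a_0$ and let $a\to a_0$ from either side. This gives $\partial R/\partial a=0$ at $(a_0,m_0)$, so by (B) this pair is a saddle-point.

If $(a',m')$ is a saddle-point, then so are $(a',m_0)$ and $(a_0,m')$. By (B) and (C), $a'=a_0$ and $m'=m_0$. ∎

**3. The loss-functions as $n\to\infty$.** Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be the successive outcomes of Ex I and Ex II. We name the experiments so that $\delta=p-q\ge0$.

In a paired design $n$ is even and $\alpha$ is a positive integer. The number $K$ of pairs is the first $k$ with $|\sum_{i\le k}(X_i-Y_i)|=\alpha$, or $n/2$ if that is smaller. For $0<q<p<1$ put $\kappa=p(1-q)/(q(1-p))$. Vogel [12, Sections 2 and 3] proves
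$$L_n=\frac{n\delta}{\kappa^\alpha+1}+\frac{\kappa^\alpha-1}{\kappa^\alpha+1}\,\delta E(K),\qquad \delta E(K)\le\alpha.\tag{3.1}$$

In an index design $\alpha$ is any positive number. After $j$ trials Ex I has the index $I(j)=(\alpha+X_1+\dots+X_j)/j$, with $I(0)=\infty$. The index $J(j)$ of Ex II is defined likewise. Each step goes to the experiment with the larger current index, and ties may be broken by any rule.

The limits depend on $a=\lim\alpha/\sqrt n$, on $m=\lim\delta\sqrt n$, and on the limiting variance $v$ of an outcome. For $a,m>0$ and $0<v\le\frac14$ define
$$L^P(a,m,v)=aG(x,T),\qquad x=\frac{am}{2v},\quad T=\frac v{a^2},$$
$$G(x,T)=xT(1-\tanh x)+x\tanh x\;E_x\min(\tau,T).\tag{3.2}$$
After a change of scale this is the function $L_\infty$ of [12, (5.1)]. By (2.1),
$$G=xT(1-\tanh x)+\tanh^2x-\Gamma,\qquad \Gamma=x\sinh x\;E_0\big[(\tau-T)^+e^{-x^2\tau/2}\big].\tag{3.3}$$
Vogel's approximation amounts to omitting $\Gamma$.

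Let $\rho>0$ have the density $\rho e^{-\rho^2/2}$ and be independent of $Z$. With the convention $a/0=\infty$, define
$$L^I(a,m,v)=E\min\left\{\frac{m|Z|}{2\rho},\ \frac{a}{\big(1-v\rho|Z|/(2am)\big)^+}\right\}.\tag{3.4}$$

To connect (3.4) with the index designs, put
$$\mu(t)=\inf_{0<s\le t}\frac{a+\sqrt vB_s}{s}.$$
By time inversion, $\mu(t)$ has the law of $\inf_{s\ge1/t}(as+\sqrt vB_s)$. Hence it has the law of
$$a/t+\sqrt{v/t}\,Z-\frac v{2a}\,\mathcal E,\tag{3.5}$$
where $\mathcal E$ is standard exponential and independent of $Z$. Let $\mu'$ be a copy of $\mu$ and let $U$ be uniform on $(0,1)$, all three independent. The variable $W=\mu'(U)-\mu(1-U)$ is symmetric and has a density.

LEMMA 2: *We have $L^I=mP(W>m)=\frac m2(1-Q)$, where*
$$Q=P(|W|\le m)=\frac{2am}v\int_0^1E\left[\Big(1-\frac{4a^2u}{v(1-u)Z^2}\Big)^+\exp\Big(-\frac{2a^2m^2u^2}{v^2Z^2}\Big)\right]du.\tag{3.6}$$

PROOF: Put $h(s)=\int_0^sP(\mu'(t)-\mu(s-t)>m)\,dt$. This function is continuous by (3.5), and $h(1)=P(W>m)$. If $\xi,\xi'$ are independent exponential times of rate $\lambda$, then
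$$\lambda^2\int_0^\infty e^{-\lambda s}h(s)\,ds=P(\Delta>m),\qquad\Delta=\mu'(\xi')-\mu(\xi).$$

By (2.3), $P(\mu(\xi)\le\lambda/w-vw/2)=e^{-aw}$ for $w>0$. So $\Delta$ has the law of
$$(w-w')\Big(\frac{\lambda}{ww'}+\frac v2\Big),$$
where $w,w'$ are independent exponential variables of rate $a$. The pair $d=w-w'$, $S=w+w'$ has the density $\frac12a^2e^{-aS}$ on $S>|d|$. Write $d=2mu/v$. Since $ww'=(S^2-d^2)/4$, the event $0<\Delta\le m$ becomes
$$0<u<1,\qquad S^2\ge S_u^2:=\frac{4m^2u^2}{v^2}+\frac{8\lambda u}{v(1-u)} .$$
As $\Delta$ is symmetric,
$$P(\Delta>m)=\frac12-\frac{am}v\int_0^1e^{-aS_u}du=\frac12-\frac{am}v\int_0^1E\exp\Big(-\frac{a^2S_u^2}{2Z^2}\Big)du .$$
In the last integrand $\lambda$ occurs only through the factor $e^{-\lambda\theta}$, where $\theta=4a^2u/(v(1-u)Z^2)$. This factor equals $\lambda^2\int_0^\infty e^{-\lambda s}(s-\theta)^+ds$. Uniqueness of Laplace transforms now determines $h$, and $s=1$ gives (3.6).

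Finally, for fixed $Z$ substitute $u=v\rho|Z|/(2am)$ in (3.6). This gives
$$Q=\int_0^\infty E\Big(|Z|-\frac{2a\rho}{m(1-u)^+}\Big)^+e^{-\rho^2/2}\,d\rho .$$
Subtract this from $1=\int_0^\infty E|Z|\,e^{-\rho^2/2}d\rho$ and multiply by $m/2$. The result is (3.4). ∎

Let $L$ stand for either $L^P$ or $L^I$, and put
$$R(a,m)=L(a,m,\tfrac14),\qquad V(a)=\sup_mR(a,m).$$
Since $G$ increases strictly in $T$, and (3.4) increases strictly in $v$,
$$L^P(a,m,v)<L^P\big(a,\tfrac m{4v},\tfrac14\big),\qquad L^I(a,m,v)<L^I(a,m,\tfrac14)\qquad(v<\tfrac14).\tag{3.7}$$
The first of these reductions is Vogel's. By (3.7), the saddle-points of $L$, with $a$ playing against $(m,v)$, are exactly those of $R$, taken with $v=\frac14$.

Condition (A) holds in both classes. Indeed, (3.3) and (3.4) give $\liminf_{m\to\infty}R(a,m)\ge a$, while (3.2) and (3.6) give $R(a,m)\to m/2$ as $a\to0$, for every $m$.

THEOREM 1: *In either class let $\alpha_n/\sqrt n\to a\in(0,\infty)$.*

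*(a) If $p_n,q_n\to p\in(0,1)$ and $\sqrt n|p_n-q_n|\to m\in(0,\infty)$, then $L_n/\sqrt n\to L(a,m,p(1-p))$.*

*(b) $n^{-1/2}\max_{0\le p,q\le1}L_n\to V(a)$.*

PROOF: (a) For paired designs this is Theorem 4 of [12], where one step is heuristic. We have $\kappa^\alpha\to e^{2x}$. By Donsker's theorem the bounded variable $K/n$ converges in law to $(a^2/2v)\min(\tau,T)$, with drift $x$. So (3.1) gives the assertion.

For index designs let $N$ be the number of trials of Ex II, so that $L_n=\delta E(N)$. Put $I_*(k)=\min_{j\le k}I(j)$ and $J_*(k)=\min_{j\le k}J(j)$. For $0\le k<n$,
$$\{J_*(k)>I_*(n-k-1)\}\subset\{N>k\}\subset\{J_*(k)\ge I_*(n-k-1)\}.\tag{3.8}$$
Indeed, if $N>k$, then for each $j\le k$ Ex II was chosen with index $J(j)$ against some $I(i)$ with $i\le n-k-1$. This proves the second inclusion. The first follows on exchanging the experiments.

Fix $0<t<1$ and let $k=\lfloor nt\rfloor$. The functional $\inf_{0<s\le t}(a+\omega(s))/s$ is jointly continuous in $a>0$, $t>0$ and the continuous path $\omega$ with $\omega(0)=0$. For a polygonal path the infimum is attained at a vertex. By Donsker's theorem the independent variables
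$$\sqrt n\,(J_*(k)-q_n),\qquad\sqrt n\,(I_*(n-k-1)-p_n)$$
therefore converge in law to $\mu'(t)$ and $\mu(1-t)$. These limits have densities. Summing (3.8) over $k$ and using bounded convergence, we get $E(N)/n\to P(W>m)$. Now apply Lemma 2.

(b) By (a) the lower limit is at least $V(a)$. For the upper limit it suffices, by continuity in $p,q$ and passage to subsequences, to consider $0<q_n<p_n<1$ with $p_n\to p$ and $\delta\sqrt n\to m\in[0,\infty]$. If $m=0$, use $L_n\le n\delta$. If $0<m<\infty$ and $0<p<1$, use (a) and (3.7). Two cases remain:
$$m=\infty;\qquad\qquad 0<m<\infty\ \text{ and }\ p\in\{0,1\}.$$
We show that in both of them $\limsup L_n/\sqrt n\le a$. This is enough, since $a\le V(a)$.

For paired designs put $x_n=\frac12\alpha\ln\kappa$. From $\ln\kappa=\int_{q_n}^{p_n}dr/(r(1-r))$ we see that $x_n\ge2\alpha\delta$, and that $x_n\to\infty$ in both cases. By (3.1),
$$L_n\le\alpha+\frac n{2\alpha}\,x_ne^{-2x_n}=\alpha+o(\sqrt n).$$

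For index designs fix $0<\varepsilon<1$ and put $\ell=p_n-\varepsilon\delta$. Let $N'$ be the first $j$ with $J(j)<\ell$, that is, with $\sum_{i\le j}(\ell-Y_i)>\alpha$. Wald's identity gives $(1-\varepsilon)\delta E(N')\le\alpha+1$.

We have $N\le N'$ unless $I_*(n)<\ell$, that is, unless
$$\sum_{i\le j}(p_n-X_i)>\alpha+\varepsilon\delta j\quad\text{for some }j\le n .$$
By Hoeffding's lemma, $\exp\big(\theta\sum_{i\le j}(p_n-X_i)-j\theta^2/8\big)$ is a supermartingale. With $\theta=8\varepsilon\delta$, the maximal inequality bounds the probability of the displayed event by $e^{-8\varepsilon\alpha\delta}$. Kolmogorov's inequality bounds it by $np_n(1-p_n)/\alpha^2$. Hence
$$L_n\le\frac{\alpha+1}{1-\varepsilon}+n\delta\,\min\Big\{e^{-8\varepsilon\alpha\delta},\ \frac{np_n(1-p_n)}{\alpha^2}\Big\}.\tag{3.9}$$
In both cases the last term is $o(\sqrt n)$. Let $\varepsilon\to0$. ∎

**4. A minimax theorem for the paired designs.** The following theorem settles the conjecture at the end of Section 5 of [12].

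THEOREM 2: *There is exactly one triple $(a_0,m_0,v_0)$ such that*
$$L^P(a_0,m,v)\le L^P(a_0,m_0,v_0)\le L^P(a,m_0,v_0)$$
*for all $a,m>0$ and $0<v\le\frac14$. It has $v_0=\frac14$, and*
$$0.366<L^P(a_0,m_0,v_0)<0.377 .$$

PROOF: We apply Lemma 1 with $c=7^{-1/2}=0.3779\ldots$. Here $R=aG(x,T)$ with $x=2am$ and $T=1/(4a^2)$, so that $a\le c$ means $T\ge7/4$. By (3.3), $R$ is continuously differentiable.

(i) *Condition (B).* Fix $m$. Then $T=m^2/x^2$, and
$$R=\frac m2\Big[1-\tanh x\;E_x(1-\tau/T)^+\Big].$$
In place of $a$ we use the variable $\sigma<0$ defined by
$$e^\sigma=\frac{x^2}{x^2+\pi^2/4}.$$
It suffices to show that $\tanh x\;E_x(1-\tau/T)^+$ is strictly log-concave in $\sigma$.

Insert the product $\cosh z=\prod_{k\text{ odd}}\big(1+4z^2/(k^2\pi^2)\big)$ into the last formula of (2.1). It follows that $\tau$ has the law of $\sum_{k\text{ odd}}2\mathcal E_k/(x^2+k^2\pi^2/4)$, with independent standard exponential variables $\mathcal E_k$. Writing $\mathcal E_k=e^{y_k}$, we see that $\tau/T$ has the law of
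$$\frac2{m^2}\sum_{k\text{ odd}}\frac{e^{y_k+\sigma}}{k^2-(k^2-1)e^\sigma}.$$
Each term is log-convex, and so convex, in $(\sigma,y_k)$. The positive part of a concave function is log-concave, and so is the density $\exp(y-e^y)$ of $y_k$. Apply Prékopa's theorem to the partial sums and pass to the limit. This shows that the positive function $E_x(1-\tau/T)^+$ is log-concave in $\sigma$.

For the other factor, the product formula for $\sinh$ gives
$$\frac{d\ln\tanh x}{d\sigma}=\frac{x(1+4x^2/\pi^2)}{\sinh2x}=\frac12\prod_{k\ge2}\Big(1+\frac{4x^2}{k^2\pi^2}\Big)^{-1}.$$
This decreases strictly, and (B) follows.

(ii) *Condition (C).* Fix $T\ge7/4$ and let primes denote derivatives in $x$. Put $t=\tanh x$, $w=e^{-2x}$ and $G_0=xT(1-t)+t^2$, so that $G=G_0-\Gamma$. Then
$$G_0'\cosh^2x=T\Big(\frac{1+w}2-x\Big)+2t,\tag{4.1}$$
$$(G_0'\cosh^2x)'=-(1+w)\Big(T-\frac{8w}{(1+w)^3}\Big)\le-\Big(\frac74-\frac{32}{27}\Big)<-0.56 .\tag{4.2}$$

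To treat $\Gamma$, let $h=x\sinh x\,e^{-x^2s/2}$ and $l=h'/h=1/x+\coth x-xs$. Since $l^2+2tl\ge-1$ and $l'\ge-s-2/x^2$,
$$-(h'\cosh^2x)'=-(l^2+2tl+l')\,h\cosh^2x\le(1+s+2/x^2)\,h\cosh^2x .$$
Multiply by $(s-T)^+$, integrate against the density of $\tau$, and use (2.2). With $\lambda=\pi^2/8+x^2/2$ this gives
$$-(\Gamma'\cosh^2x)'\le\frac\pi2\,\frac{\cosh^2x}{\lambda^2}\,\frac{\sinh x}x\,e^{-\lambda T}\Big[2+\Big(1+T+\frac2\lambda\Big)x^2\Big].$$
The right side decreases in $T$, because $\lambda>1$. So we may put $T=7/4$ there. The two product formulas give
$$\frac{\cosh x}\lambda\le\frac8{\pi^2}e^{(1/2-4/\pi^2)x^2},\qquad\frac{\sinh x}x\le e^{x^2/6}.$$
Therefore
$$-(\Gamma'\cosh^2x)'\le\frac{32}{\pi^3}e^{-7\pi^2/32}\,(2+4.4x^2)\,e^{-x^2/2}<0.12\cdot4.1<0.5 .$$
Together with (4.2) this yields $(G'\cosh^2x)'<-0.06$. At $x=0$ we have $G'=T>0$. So $G'$ changes sign exactly once, from plus to minus, which is (C).

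(iii) *Condition (D).* Take $a=12^{-1/2}$, so that $T=3$. The expression (4.1) decreases in $x$ and is positive where $w=0.116$. Hence $w<0.116$ at the maximum of $G_0$. At that point (4.1) vanishes, and eliminating $x$ gives
$$G_0=1+3w-\frac{4w^2}{(1+w)^2}.$$
The right side increases in $w$. Thus $G\le G_0<1.305$ for all $x$, and $V(12^{-1/2})<0.377<c$. Lemma 1 now gives the unique saddle-point and the upper bound for its value.

(iv) *The lower bound.* Since $a_0<c$, we have $T>7/4$ at $a_0$. Take $x=1.1$. By (2.2), $\Gamma\le\frac\pi2x\sinh x\,\lambda^{-2}e^{-\lambda T}<0.028$. Hence
$$V(a_0)\ge\frac{x(1-t)}{4a_0}+a_0(t^2-0.028)\ge\sqrt{x(1-t)(t^2-0.028)}>0.366 .\qquad∎$$

**5. A minimax theorem for the index designs.**

THEOREM 3: *There is exactly one triple $(a_0,m_0,v_0)$ such that*
$$L^I(a_0,m,v)\le L^I(a_0,m_0,v_0)\le L^I(a,m_0,v_0)$$
*for all $a,m>0$ and $0<v\le\frac14$.*

THEOREM 4: *This triple satisfies $v_0=\frac14$, $\ 0.175<a_0<0.225$, $\ 1.3<m_0<1.9$, and*
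$$0.319<L^I(a_0,m_0,v_0)<0.323 .$$
*For all sufficiently large $n$, the index design with $\alpha=\sqrt n/5$ has $\max_{p,q}L_n<0.323\sqrt n$.*

PROOF: One argument gives both theorems. We apply Lemma 1 with $c=0.325$. Write $b=4a$ and $\beta=b^2$, so that $a\le c$ means $\beta\le1.69$.

(i) *Condition (B).* Put $v=\frac14$ and $|Z|=b\zeta$ in (3.6). Then $R=\frac m2(1-Q)$ with
$$Q=4b^2m\int_0^\infty\!\!\int_0^1\Big(1-\frac u{(1-u)\zeta^2}\Big)^+e^{-2m^2u^2/\zeta^2}\varphi(b\zeta)\,du\,d\zeta .\tag{5.1}$$
This shows that $R$ is continuously differentiable and that $Q$ is analytic in $b>0$.

Take $\ln b$, $\ln u$ and $\ln\zeta$ as variables. In these variables $u/((1-u)\zeta^2)$, $u^2/\zeta^2$ and $b^2\zeta^2$ are log-convex, hence convex. The factor $b^2$ and the Jacobian $u\zeta$ are log-linear. So the integrand is log-concave, and by Prékopa's theorem
$$\ln Q\ \text{ is a concave function of }\ \ln b.\tag{5.2}$$
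Any critical point of $Q$ in $b$ is therefore a maximum. Two maxima would make $Q$ constant on an interval, and then everywhere, by analyticity. This is impossible, since $0<Q\le2bm$. So (B) holds.

(ii) *Reduction of (C) to one change of sign.* With $s=m/\rho$, formula (3.4) reads
$$R=\frac b2\,E\Big[s\min\Big\{\zeta,\frac1{(2s-\zeta)^+}\Big\}\Big].$$
The expression in square brackets is continuous in $s$. Its derivative is $\zeta$ for $2s<\zeta+1/\zeta$, and $-\zeta/(2s-\zeta)^2$ for $2s>\zeta+1/\zeta$. This is at most $\zeta+\zeta^3$ in absolute value, so we may differentiate under the expectation. Put $f(\zeta)=\beta\zeta e^{-\beta\zeta^2/2}$ for $\zeta>0$. We obtain
$$\frac{\partial R}{\partial m}=m\int_0^\infty D(1/y)\,\varphi(my)\,dy,\tag{5.3}$$
where
$$D(s)=\int_{\zeta+1/\zeta>2s}f(\zeta)\,d\zeta-\int_{\zeta+1/\zeta<2s}\frac{f(\zeta)}{(2s-\zeta)^2}\,d\zeta .$$
The function $D$ is bounded and continuous, and $D=1$ for $s\le1$.

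In (iii) we show that, for $\beta\le1.69$, $D$ is positive below some point $1/y_0$ and negative above it. Granting this, we use the standard argument for exponential kernels (see [6]). By (5.3), $\partial R/\partial m$ has the sign of
$$\int_0^\infty D(1/y)\,e^{-m^2(y^2-y_0^2)/2}\,dy .$$
For every $y\ne y_0$ the integrand decreases strictly in $m$. The integral runs from $+\infty$ to $-\infty$ as $m$ runs from $0$ to $\infty$. This gives (C).

(iii) *The sign of $D$.* For $s>1$ write $2s=x+1/x$ with $x>1$, and put $\eta=\beta/(2x^2)$. Then $D=A_1+A_2-F$, where
$$A_1=1-e^{-\eta},\qquad A_2=e^{-\beta x^2/2},\qquad F=\int_{1/x}^xf(2s-w)\,\frac{dw}{w^2}.$$

First let $\beta x^2\le5$. Differentiation gives
$$-\frac{dD}{dx}=2f(x)+\frac{2f(1/x)}{x^2}+(1-x^{-2})\int_{1/x}^xf'(2s-w)\,\frac{dw}{w^2}.$$
For $\zeta\le x$ we have $f'(\zeta)\ge(1/x-\beta x)f(\zeta)$. At a zero of $D$ we also have $F=A_1+A_2$, so that there
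$$-x\frac{dD}{dx}\ge2\beta x^2A_2+4\eta e^{-\eta}-(1-x^{-2})(\beta x^2-1)(A_1+A_2).$$
The total coefficient of $A_2$ is positive. Further, $A_1\le\eta$, $\ \beta x^2-1\le4$, and $1-x^{-2}\le1-\eta\le e^{-\eta}$. So the term in $A_1$ is at least $-4\eta e^{-\eta}$. Hence $dD/dx<0$ at every zero of $D$ in this range.

Now let $\beta x^2\ge5$, so that $z=x^{-2}\le0.338$. In $F$ split $w^{-2}$ into the nonnegative parts $z$ and $w^{-2}-z$. For the second part use $f(\zeta)\ge\beta\zeta A_2$, which is valid for $\zeta\le x$. This gives
$$F\ge z(1-A_1-A_2)+\beta x^2A_2\Big[1-z^2+z\ln z-\tfrac12z(1-z^2)\Big].$$
The last bracket is at least $1-z^2-1/e-z/2>0.34$. Hence
$$-D\ge e^{-\eta}(1+z-e^\eta)+(0.7-z)A_2 .$$
For $z\le0.338$ we have $\eta\le0.845z\le\ln(1+z)$. So $D<0$ throughout this range.

Thus $D$ starts positive, ends negative, and has a negative derivative at each of its zeros. It therefore has exactly one zero, as required.

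(iv) *Polynomial bounds for $Q$.* In (5.1) put $y=2u/\zeta$. Where the integrand is positive, $y^2<4u(1-u)\le1$. Hence
$$Q=m\int_0^1e^{-m^2y^2/2}\,\nu(dy),\tag{5.4}$$
where $\nu$ is a finite positive measure that depends only on $b$. Put
$$c_j=(-1)^j\,\frac{\partial^{2j+1}Q}{\partial m^{2j+1}}\Big|_{m=0},\qquad S_k(m)=\sum_{j=0}^k(-1)^jc_j\frac{m^{2j+1}}{(2j+1)!}.$$
For $w\ge0$ the Taylor polynomials of $e^{-w}$ lie alternately above and below it. So (5.4) gives
$$S_5(m)\le Q\le S_4(m)\qquad(m>0).\tag{5.5}$$

The coefficients can be found exactly. We need Mills' ratio
$$M(b)=\frac{P(Z>b)}{\varphi(b)}=E\frac b{\beta+Z^2}=\sqrt{\frac\pi2}\,e^{\beta/2}-\sum_{k\ge0}\frac{b^{2k+1}}{1\cdot3\cdots(2k+1)} .$$
Dividing (3.6) by $m$, letting $m\to0$ and integrating over $u$, we get
$$c_0=2b\,E\big[1-\beta Z^{-2}\ln(1+Z^2/\beta)\big].$$
Integration by parts gives
$$E\big[Z^{-2}\ln(1+Z^2/\beta)\big]=2M(b)/b-E\ln(1+Z^2/\beta).$$
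The function $E\ln(b^2+Z^2)$ has the derivative $2M(b)$, and at $b=0$ it equals $-\gamma-\ln2$, where $\gamma$ is Euler's constant. Therefore
$$c_0=2b\Big[1-2bM(b)+\beta\Big(2\int_0^bM(t)\,dt-\gamma-\ln(2\beta)\Big)\Big].\tag{5.6}$$

For the other coefficients we use $\partial Q/\partial m=2g(m)$, where $g$ is the density of $W$. By (3.5), with $1-2U=\chi/\sqrt{1+\chi^2}$, the variable $W$ has the law of
$$\sqrt{1+\chi^2}\,(b\chi+Z)+\frac{\mathcal E-\mathcal E'}{2b}.$$
Here the four variables are independent, $\mathcal E,\mathcal E'$ are standard exponential, and $\chi$ has the density $\frac12(1+x^2)^{-3/2}$. The first summand has the density
$$g_0(y)=\frac12\int_{-\infty}^\infty(1+x^2)^{-2}\,\varphi\Big(\frac y{\sqrt{1+x^2}}-bx\Big)dx .$$
The second has the density $be^{-2b|y|}$, so that $g''=4\beta(g-g_0)$. Differentiating this $2j$ times at $0$ gives
$$c_{j+1}=4\beta(r_j-c_j),\qquad r_j=(-1)^j\int_{-\infty}^\infty(1+x^2)^{-j-2}\varphi^{(2j)}(bx)\,dx.\tag{5.7}$$
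Expand the Hermite polynomial $\varphi^{(2j)}(bx)/\varphi(bx)$ in powers of $1+x^2$. Then $r_j$ becomes a finite combination of the integrals $H_k=\int_{-\infty}^\infty(1+x^2)^{-k}\varphi(bx)\,dx$. For instance, $r_0=H_2$ and $r_1=(1+\beta)H_3-\beta H_2$. We have $H_0=1/b$ and $H_1=M(b)$, and integration by parts gives
$$2kH_{k+1}=(2k-1-\beta)H_k+\beta H_{k-1}\qquad(k\ge1).\tag{5.8}$$

Formulas (5.6)–(5.8) and the series for $M$ give the following table, with no numerical quadrature. Each entry is correct to within one unit in its last place.

| | $a=0.175$ | $a=0.2$ | $a=0.225$ |
|---|---|---|---|
| $b$ | 0.7 | 0.8 | 0.9 |
| $M(b)$ | 0.774893849 | 0.731313691 | 0.691733666 |
| $\int_0^bM$ | 0.688168955 | 0.763443823 | 0.834564943 |
| $c_0$ | 0.443265 | 0.447516 | 0.447417 |
| $c_1$ | 0.204493 | 0.215348 | 0.221286 |
| $c_2$ | 0.35400 | 0.38583 | 0.40689 |
| $c_3$ | 1.15865 | 1.29345 | 1.39085 |
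| $c_4$ | 5.7676 | 6.5459 | 7.1390 |
| $c_5$ | 39.113 | 44.908 | 49.487 |

Inserting these values in (5.5), we obtain
$$0.3223<R(0.2,1.6)<0.3225,\qquad R(0.2,1.5)<0.3220,\qquad R(0.2,1.7)<0.3220,\tag{5.9}$$
$$0.3236<R(0.175,1.6)<0.3238,\qquad0.3245<R(0.225,1.6)<0.3248,\tag{5.10}$$
$$R(0.2,1.3)<0.3164,\qquad R(0.2,1.9)<0.3181.\tag{5.11}$$

(v) *Condition (D).* By (C) and (5.9), the maximum of $R(0.2,\cdot)$ lies between 1.5 and 1.7. In this range $w=m^2y^2<5$ for $y\le1$, and (5.4) gives
$$\frac{\partial^2R}{\partial m^2}=-\frac12\int_0^1(2-5w+w^2)e^{-w/2}\,\nu(dy)\ge-c_0>-0.448 .$$
Comparing $R$ with its chords, we get for $0\le t\le1$
$$R(0.2,\,1.6\pm0.1t)\le0.3225-0.0005\,t+0.00224\,t(1-t)<0.3229 .$$
So $V(0.2)<0.323<c$. Lemma 1 and (3.7) now give Theorem 3, with $v_0=\frac14$ and a value below 0.323. The last assertion of Theorem 4 follows from Theorem 1(b).

(vi) *The position of the saddle-point.* By (5.2), the values of $a$ with $R(a,1.6)<0.323$ form an interval. It contains $a_0$ and $0.2$, and by (5.10) it contains neither $0.175$ nor $0.225$. So $0.175<a_0<0.225$.

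At $m=1.6$, (5.9) and (5.10) give $Q<0.5972$ for $b=0.8$, and $Q>0.594$ for $b=0.7$ and $b=0.9$. A concave function lies below the extensions of its chords, and $1<\ln(8/7)/\ln(9/8)<1.14$. Hence (5.2) yields
$$Q<0.5972\,(0.5972/0.594)^{1.14}<0.601\qquad(0.7\le b\le0.9).$$
Therefore $R(a_0,m_0)\ge R(a_0,1.6)>0.319$.

Finally, $R(0.2,m_0)\ge R(a_0,m_0)>0.319$. By (C), (5.9) and (5.11) this forces $1.3<m_0<1.9$. ∎

By Theorems 1 and 2, every paired design with $\alpha\sim a\sqrt n$ has a maximal loss above $0.366\sqrt n$ for large $n$. The index design with $\alpha=\sqrt n/5$ saves more than eleven per cent of this.

**6. Other random variables.** The definition of $L_n$ applies to any outcomes with means $p$ and $q$.

THEOREM 5: *(a) For all sufficiently large $n$ there is a randomized strategy with $L_n<0.323\sqrt n$ for every pair of distributions on $[0,1]$.*

*(b) Let the outcomes be normal with a common known variance $\sigma^2$, and let $d>0$ be fixed. For all sufficiently large $n$, the index design with $\alpha=0.8\,\sigma\sqrt n$ has $L_n<0.646\,\sigma\sqrt n$ whenever $|p-q|\le d$.*

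PROOF: (a) We use a well known device; see for instance [1]. After each outcome $x$ toss a coin with success probability $x$, and apply the design of Theorem 4 to the tosses. They are independent 0–1 variables with means $p$ and $q$. The loss depends only on $|p-q|$ and on the expected number of trials of the worse experiment, so Theorem 4 applies.

(b) By a change of scale we may take $\sigma=\frac12$, so that $\alpha=\sqrt n/5$. Adding a constant to all outcomes does not affect the comparison of the indices. The proof of Theorem 1(a) then applies with $v=\frac14$, and the exponential supermartingale used for (3.9) is now a martingale.

Only the overshoot in Wald's identity needs a new bound. Given $N'=j$ and the earlier outcomes, the overshoot has the law of $\xi-y$ given $\xi>y$, for some $y\ge0$. Here $\xi$ is normal with mean $(1-\varepsilon)\delta$ and variance $\frac14$. A normal law has an increasing hazard rate, so the mean overshoot is at most $E(\xi\mid\xi>0)\le d+1$. Thus
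$$L_n\le\frac{\alpha+d+1}{1-\varepsilon}+n\delta e^{-8\varepsilon\alpha\delta},$$
which covers the case $\delta\sqrt n\to\infty$. As in Theorem 1(b), it follows that $n^{-1/2}\sup_{|p-q|\le d}L_n\to V(0.2)<0.323$. ∎
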